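# A Short Proof for Single-Source Vertex Connectivity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the single-source $k$-vertex connectivity problem we are given an undirected $n$-vertex graph with nonnegative edge costs, a source $s$ and a set $T$ of terminals. We seek a cheapest subgraph that joins each terminal to $s$ by $k$ internally vertex-disjoint paths. Chakraborty, Chuzhoy and Khanna gave a randomized $k^{O(k^2)}\log^4 n$-approximation for this problem. We give a proof of their theorem that takes about a page and uses only Menger's theorem and minimum-cost flow. It shows that a known greedy rule, which is deterministic and runs in polynomial time for all $k$, has ratio at most $k(k+1)2^k(1+\ln|T|)$. Ratios polynomial in $k$ are already known, so the contribution is the proof. Its main step is that among any $M$ paths through a common vertex, one is reached by at least $\log_2 M$ initial segments of the others that are disjoint outside it.

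**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory.

**Keywords:** Approximation Algorithms, Greedy Algorithms, Network Design, Vertex Connectivity.

## 1. INTRODUCTION

Survivable network design asks for a cheap subgraph in which given pairs of vertices stay connected after a few failures. For edge failures, Jain's iterative rounding [9] gives a 2-approximation. Vertex failures are harder to handle, even in the *single-source* case, where each terminal needs $k$ internally vertex-disjoint paths to one vertex $s$. For $k\le 2$ this case has a 2-approximation [6]. The first nontrivial guarantee for $k\ge3$ was the randomized $k^{O(k^2)}\log^4 n$-approximation of Chakraborty, Chuzhoy and Khanna [1]. They round a linear program by truncating flow paths at congested vertices, and then sample paths and terminals recursively.

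Several other proofs followed, all with better ratios. Chekuri and Korula [2] obtained $k^{O(k)}\log|T|$ for a greedy algorithm by working with the dual of a linear program. Chuzhoy and Khanna [4] obtained $O(k\log n)$ through a decomposition of feasible solutions into spiders. Nutov gave a primal-dual $O(k^2\log n)$-approximation [10], and later reached $O(k\log k)$ for uniform requirements by using uncrossable bifamilies [11].

The two simplest proofs we know both go through element connectivity. Chekuri and Korula [3] derive the spider decomposition from a deletion–contraction lemma, which they prove by uncrossing separators. Repeated use of the decomposition and a flow-scaling step then give the bound for vertex connectivity. Chuzhoy and Khanna [5] give a very short randomized reduction to element-connectivity network design, which they solve with the iterative rounding theorem of Fleischer, Jain and Williamson [6].

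**Results.** We give a direct proof of the following statement.

**Theorem 1** *For single-source $k$-vertex connectivity in undirected graphs with nonnegative edge costs, there is a deterministic algorithm with approximation ratio $k(k+1)2^k(1+\ln|T|)$. Its running time is polynomial in the input size for all $k$.*

The ratio is $2^{O(k)}\log n$, so this implies the main theorem of [1]. The dependence on $k$ is worse than in [3, 4, 5, 10, 11]. In exchange, the proof needs no linear program, uncrossing, element connectivity or randomness. Section 3 contains all of it. Sections 4 and 5 recover the other algorithmic conclusions of [1]: nonuniform requirements, subset connectivity, and a guarantee relative to the LP value.

**Techniques.** The algorithm repeatedly removes the terminal that is cheapest to connect robustly to the remaining terminals and the source. This idea is not new. Greedy rules of this kind, analyzed by bounding the cost of connecting one terminal to the others, appear in [2, 3, 4] and build on [1].

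To bound that cost, we cut every path of an optimal solution at one common length. Call the resulting prefix good if it reaches the source, or if $k$ short branches from other terminals end on it and are otherwise disjoint. A terminal whose $k$ prefixes are all good is cheap to connect. On the other hand, few bad prefixes can pass through one vertex. So if every terminal had a bad prefix, these prefixes would need more edge cost than the optimum has.

The closest earlier arguments are [1, Lemma 3.3] and the dual analysis of [2]. Both already use the principle that heavy overlap among the paths of different terminals forces robust connectivity among those terminals. From [1] we also take the use of prefixes and the step of following a path until it meets another. Our contribution is to apply the principle directly to an optimal solution, and to prove it by a single elimination process (Lemma 3.2). The potential function for that process is the one familiar from union by rank and Kraft's inequality. Read as a statement about cuts, Lemma 3.2 is a relative of the anti-isolation lemma of Pilipczuk and Wahlström [12], for which Hoppenworth, Saranurak and Wang [8] proved a $2^k$ bound. We do not use either result.

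## 2. PRELIMINARIES

**Problem Statement.** The input is an undirected graph $G=(V,E)$ with costs $c_e\ge0$, a source $s$, a nonempty set $T\subseteq V\setminus\{s\}$ and an integer $k\ge1$. An edge set is *feasible* if, for each $t\in T$, it contains $k$ paths from $t$ to $s$ that share only their endpoints. We assume that $E$ is feasible. We write $c(F)$ for the cost of an edge set or path $F$, and $\mathsf{OPT}$ for the least cost of a feasible set. A path may consist of a single vertex.

We first subdivide every edge, giving each half of it half the cost. This does not change the problem, and it ensures that no two vertices of $T\cup\{s\}$ are adjacent.

**Disjoint Paths.** We use two textbook facts about nonadjacent vertices $u,v$ (see [13]).

- *Menger's theorem.* There are $k$ internally vertex-disjoint $u$–$v$ paths if and only if no set of fewer than $k$ other vertices separates $u$ from $v$.
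- A cheapest family of $k$ such paths can be found in polynomial time, as a minimum-cost flow with unit vertex capacities.

## 3. The Single-Source Algorithm

Let $t\in S\subseteq T$. An edge set $F$ *protects $t$ in $S$* if, for every $X\subseteq V\setminus\{s,t\}$ with $|X|<k$, the graph $(V,F)-X$ has a path from $t$ to some vertex of $(S\setminus\{t\})\cup\{s\}$. This is essentially condition C3 of [1].

A cheapest such $F$ is easy to compute. Add a zero-cost edge from each vertex of $S\setminus\{t\}$ to $s$. By Menger's theorem, $F$ protects $t$ in $S$ exactly when $F$ and the added edges together contain $k$ internally vertex-disjoint $t$–$s$ paths. One minimum-cost flow computation therefore suffices.

### 3.1 Algorithm Description

Start with $S=T$, and repeat the following step until $S$ is empty.

> Among all pairs $(t,F)$ such that $t\in S$ and $F$ protects $t$ in $S$, choose one with $c(F)$ smallest. Buy $F$, and remove $t$ from $S$.

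The output is the set of all edges bought. The algorithm makes at most $|T|^2$ flow computations. Its analysis rests on the following bound, which we prove in Section 3.2.

**Lemma 3.1** *For every nonempty $S\subseteq T$, some $t\in S$ is protected in $S$ by an edge set of cost at most $k(k+1)2^k\,\mathsf{OPT}/|S|$.*

**Proof of Theorem 1.** Let $t_m$ be the terminal removed when $|S|=m$. At that moment $S=\{t_1,\dots,t_m\}$.

To prove feasibility, delete any set $X\subseteq V\setminus\{s\}$ of fewer than $k$ vertices from the output. Each $t_m\notin X$ still has a path either to $s$ or to some $t_j\notin X$ with $j<m$. By induction on $m$, it has a path to $s$. Menger's theorem now shows that the output is feasible.

By Lemma 3.1, the cost of the output is at most
$$\sum_{m=1}^{|T|}\frac{k(k+1)2^k\,\mathsf{OPT}}{m}\le k(k+1)2^k(1+\ln|T|)\,\mathsf{OPT}.\qquad\square$$

### 3.2 Finding a Cheap Terminal

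We say that paths $B_1,\dots,B_h$ are *$h$ branches* of a path $P$ if each of them ends on $P$, and no vertex outside $P$ lies on two of them. The next lemma is proved in Section 3.3.

**Lemma 3.2** *Let $P_1,\dots,P_M$ be paths with a common vertex, each with one end designated as its start. Then some $P_i$ has at least $\log_2 M$ branches that are initial segments of distinct paths $P_j$ with $j\ne i$.*

**Proof of Lemma 3.1.** Put $L=2^k\,\mathsf{OPT}/|S|$. For each $t\in S$, fix $k$ internally vertex-disjoint paths from $t$ to $s$ in an optimal solution $E^*$. The *prefix* of such a path is its longest initial segment of cost at most $L$. A prefix starting at $t$ is *good* if it ends at $s$, or if it has $k$ branches that start in $S\setminus\{t\}$ and cost at most $L$ each. Otherwise it is *bad*. The lemma follows from two claims.

**Claim 1** *If all $k$ prefixes of $t$ are good, then $t$ is protected in $S$ by an edge set of cost at most $k(k+1)L$.*

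**Proof.** Take the $k$ prefixes, together with $k$ such branches for each prefix that does not end at $s$. The total cost is at most $kL+k^2L$.

Let $X\subseteq V\setminus\{s,t\}$ with $|X|<k$. The prefixes share no vertex except $t$ and possibly $s$, so one of them, $P$, avoids $X$. If $P$ ends at $s$, we are done. Otherwise, each vertex of $X$ lies outside $P$, and hence on at most one of the $k$ branches of $P$. So some branch avoids $X$. This branch and $P$ connect $t$ to $S\setminus\{t\}$. $\square$

**Claim 2** *Some $t\in S$ has only good prefixes.*

**Proof.** Suppose not, and choose a bad prefix $P_t$ for each $t\in S$. No vertex lies on more than $2^{k-1}$ of the chosen prefixes. Otherwise Lemma 3.2 would give one of them $k$ branches, each starting at another terminal of $S$ and costing at most $L$, and that prefix would be good.

A bad prefix does not end at $s$, so we can extend $P_t$ by the next edge of its path. The resulting path $P_t^+\subseteq E^*$ costs more than $L$. Every edge of $P_t^+$ has an endpoint on $P_t$, so each edge of $E^*$ lies on at most $2\cdot2^{k-1}$ of the paths $P_t^+$. This gives the contradiction
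$$|S|\,L<\sum_{t\in S}c(P_t^+)\le 2^k\,\mathsf{OPT}=|S|\,L.\qquad\square$$

### 3.3 Finding Branches

**Proof of Lemma 3.2.** We discard the paths one at a time. Let $b_i$ count the segments given to $P_i$ so far; initially $b_i=0$. While at least two paths remain, do the following.

> Choose a remaining path $P_j$ with $b_j$ smallest. Follow it from its start to the first vertex that lies on another remaining path, say $P_i$. Give this initial segment $B_j$ to $P_i$, and discard $P_j$.

Such a vertex exists because the paths have a common vertex.

The segments given to a path $P_i$ are branches of $P_i$. Indeed, suppose that it receives $B_j$ and later $B_\ell$. The path $P_\ell$ still remained when $B_j$ was formed. So $B_j$ can meet $B_\ell\subseteq P_\ell$ only in the last vertex of $B_j$, and that vertex is on $P_i$.

Now consider the sum of $2^{b_i}$ over the remaining paths, which starts at $M$. A step removes the term $2^{b_j}$ and doubles a term $2^{b_i}\ge2^{b_j}$, so the sum never decreases. The last remaining path therefore has $2^{b_i}\ge M$. $\square$

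This completes the proof of Theorem 1. The leaf-to-root paths of a complete binary tree show that the bound $\log_2 M$ in Lemma 3.2 cannot be improved.

## 4. Nonuniform Requirements and Subset Connectivity

The two reductions in this section are those of [1]. We include their short proofs. As before, graphs are undirected and edge costs are nonnegative.

**Theorem 2** *If each terminal has its own requirement in $\{1,\dots,k\}$, the single-source problem has a deterministic polynomial-time algorithm with ratio $k(k+1)2^{k+1}(1+\ln|T|)$.*

**Proof.** For each $i\le k$, apply Theorem 1 to the terminals with requirement $i$, if there are any. Output the union of the solutions. Each of these instances has optimum at most that of the given instance, and $\sum_{i\le k}i(i+1)2^i\le k(k+1)2^{k+1}$. $\square$

**Theorem 3** *The subset problem, in which every two vertices of $T$ need $k$ internally vertex-disjoint paths, has a deterministic polynomial-time algorithm with ratio $k^2(k+1)2^k(1+\ln|T|)$.*

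**Proof.** Choose $\min\{k,|T|\}$ vertices of $T$ as sources. For each source, apply Theorem 1 with the rest of $T$ as terminals, and output the union of the solutions. Each of these instances has optimum at most that of the given instance, which gives the cost bound.

A pair that contains a source has the required paths. For any other pair $u,v\in T$ there are $k$ sources, so a set $X\subseteq V\setminus\{u,v\}$ with $|X|<k$ misses one of them. Both $u$ and $v$ remain connected to that source when $X$ is deleted, and Menger's theorem applies. $\square$

## 5. Integrality Gap for the Single-Source Problem

The analysis in [1] bounds the cost in terms of the set-pair relaxation of Frank and Jordán [7], and ours can do the same. For uniform requirement $k$, this relaxation minimizes $c(x)=\sum_e c_ex_e$ over $x\in[0,1]^E$ subject to
$$\sum_{e\in\delta(A,B)}x_e\ \ge\ k-|V\setminus(A\cup B)|$$
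for all disjoint $A,B\subseteq V$ with $s\in A$ and $B\cap T\neq\emptyset$. Here $\delta(A,B)$ is the set of edges between $A$ and $B$.

**Theorem 4** *For every feasible solution $x$ of this relaxation, the algorithm of Section 3.1 returns a solution of cost at most $k(k+1)2^k(1+\ln|T|)\,c(x)$.*

**Proof.** Fix $t\in T$. By the max-flow min-cut theorem, there is an acyclic $t$–$s$ flow of value $k$ that respects edge capacities $x_e$ and unit capacities on the vertices other than $s,t$. Flow polytopes with integer capacities are integral [13], so this flow is a convex combination of integral flows on the same arcs. We thus get a distribution over $k$-tuples of internally vertex-disjoint $t$–$s$ paths in which each edge $e$ is used with probability at most $x_e$. This persists under subdivision if both halves of $e$ get the value $x_e$.

It suffices to prove Lemma 3.1 with $c(x)$ in place of $\mathsf{OPT}$. Put $L=2^kc(x)/|S|$, and define good and bad prefixes as before. If some tuple in the distribution of some $t\in S$ has only good prefixes, Claim 1 applies. Otherwise, choose a bad prefix in every tuple. Let $P_t$ be the prefix chosen in a random tuple of $t$, and let $P_t^+$ be its extension by one edge.

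By Lemma 3.2, each vertex lies on bad prefixes of at most $2^{k-1}$ distinct terminals of $S$. So an edge $e$ can lie on $P_t^+$ for at most $2^k$ terminals $t$, and for each of them it does so with probability at most $x_e$. Hence
$$|S|\,L<\sum_{t\in S}\mathbb E\big[c(P_t^+)\big]\le 2^kc(x)=|S|\,L,$$
a contradiction. $\square$
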